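# On location and trend estimation with long-memory errors when almost all observations are outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under Gaussian long memory, robust estimators are asymptotically equivalent to least squares. This paper determines how many outliers a series can contain before such an equivalence becomes impossible. The errors are Gaussian, with memory parameter $0<d<\frac12$ and completely monotone autocovariances, as in the FARIMA$(0,d,0)$ model. Each observation is retained with probability $q$ and is otherwise replaced by an independent draw from an arbitrary unknown distribution. For a location parameter in a bounded interval, the minimax mean squared error is of order $n^{2d-1}+\min(1,h/n)$, uniformly in $n$ and $q$. Here $h=q^{-4}$ for $d<\frac14$, $h=q^{-4}/\log(e/q)$ for $d=\frac14$, and $h=q^{-1/d}$ for $d>\frac14$. Uniform equivalence with the mean of the uncontaminated series is attainable if and only if $h=o(n^{2d})$. For smooth trends and slowly changing outlier distributions, the minimax rate is obtained for $h\le n$ if $d\le\frac14$, and for $h\le n^{3/5}$ if $d>\frac14$.

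## 1 Introduction

### 1.1 The model

Let $X_j$ be a zero mean stationary Gaussian process with autocovariances

$$\gamma(k)=\int_0^\infty e^{-\lambda|k|}\,\nu(d\lambda),\qquad \gamma(k)\sim c_\gamma k^{2d-1}\quad(k\to\infty),\tag{1}$$

where $\nu$ is a probability measure on $(0,\infty)$, $c_\gamma>0$ and $0<d<\frac12$. Such covariances arise by aggregation of AR(1) processes (Granger 1980). The standardized FARIMA$(0,d,0)$ process satisfies (1), because its autocorrelations are the moments of the Beta$(d,1-2d)$ distribution.

The observations are

$$y_j=(1-I_j)\{g(t_j)+X_j\}+I_jW_j,\qquad t_j=j/n,\quad j=1,\dots,n.\tag{2}$$

The $I_j$ are iid Bernoulli variables with $P(I_j=0)=q\in(0,1]$. The outliers $W_j$ are independent, with unknown distributions $Q_j$. The three sequences are mutually independent, and only $y_j$ is observed. Two cases are considered.

- **Model L (location).** Here $g\equiv\theta\in[-1,1]$ and $Q_j=Q$, where $Q$ is arbitrary.
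- **Model T (trend).** For an integer $s\ge1$, the derivatives of $g$ of orders $0,\dots,s$ are bounded by one on $[0,1]$. Moreover, $|\int f\,dQ_{j+1}-\int f\,dQ_j|\le1/n$ whenever $f$ and its Lipschitz constant are bounded by one.

Neither symmetry nor moments are required of the outliers. Model T includes outliers of the form $g(t_j)$ plus iid noise.

Throughout, $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $\gamma$ and $s$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The letter $i$ denotes the imaginary unit.

### 1.2 Robustness and dependence

The optimal rates without outliers go back to Adenstedt (1974) for location and to Hall and Hart (1990) for trends. Beran (1991) found that, under Gaussian long memory, $M$-estimators of location are asymptotically equivalent to the mean. Beran, Feng, Ghosh and Sibbertsen (2002) extended this to local polynomial fits. They also simulated a standardized version of (2), which is a replacement model in the sense of Martin and Yohai (1986). Their outliers are symmetric about the trend and $q\ge\frac12$. Their wind speed example, in which the mean and median curves separate, shows why asymmetric outliers matter.

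For independent errors, any fixed positive fraction of arbitrary outliers rules out uniformly consistent estimation (Huber 1964, Chen, Gao and Ren 2018). Consistency can be restored by restricting the outliers to shifted copies of the error distribution. Characteristic functions are a standard tool in that setting (Cai and Jin 2010; see also Diakonikolas et al. 2026), and they are used here as well.

A second known principle is that dependence can identify the components of a mixture. For hidden Markov models this is shown by Gassiat, Cleynen and Robin (2016). Abraham, Gassiat and Naulet (2023) derive minimax rates as such a model approaches independence, and their question is the closest to ours. In their model the labels form a Markov chain, and the observations are independent given the labels. In (2) the labels are independent and one component has long memory. Our contribution is the sharp dependence on $q$, including $q\to0$, with lower bounds that hold for all estimators.

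### 1.3 An example

Consider FARIMA errors with $d=0.3$, the long-memory case simulated by Beran et al. (2002), and let $q$ decrease with $n$. Then almost all observations are outliers. Their distribution can even be chosen so that the marginal distribution of $y_j$ does not depend on $\theta$. Two questions arise:

1. How small can $q$ be if one still wants to reproduce, asymptotically, the estimate that the uncontaminated series would have given?
2. What is the best possible accuracy below this threshold?

For this example, the uncontaminated mean can be reproduced exactly when $qn^{0.18}\to\infty$. For smaller $q$ the optimal mean squared error is of order $\min\{1,1/(nq^{10/3})\}$. Uniformly consistent estimation is thus possible exactly when $qn^{0.3}\to\infty$.

## 2 Definition of the estimators

The results depend on $q$ through the length

$$h=h(q)=\begin{cases}q^{-4},&d<\frac14,\\ q^{-4}/\log(e/q),&d=\frac14,\\ q^{-1/d},&d>\frac14.\end{cases}\tag{3}$$

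Note that $1\le h\le q^{-1/d}$.

Put $Z_j=\exp(iy_j)$ and $Z(J)=\sum_{j\in J}Z_j$. For an interval $J$ of $4m$ indices with consecutive quarters $J_1,\dots,J_4$, define

$$\psi(J)=\{Z(J_1)-Z(J_4)\}\{Z(J_3)-Z(J_2)\}.$$

In Model L, for $j\ne k$,

$$E(Z_jZ_k)-E(Z_j)E(Z_k)=-q^2e^{-1+2i\theta}\,u(j-k),\qquad u(k)=1-e^{-\gamma(k)}.$$

Since $u$ is decreasing, $E\psi(J)$ is a positive multiple of $e^{2i\theta}$, whatever $Q$ is.

Let $K$ be the largest power of two not exceeding $1$, $h^{1/4}$ or $h$, according as $d<\frac14$, $d=\frac14$ or $d>\frac14$. Form $R=\lfloor n/(4K)\rfloor$ consecutive blocks $B_r$ of length $4K$. Let $j_r$ be the first index of $B_r$, and put $\tau_r=j_r/n$. For real weights $w_r$, define

$$\Psi_r=\sum_{m=1,2,4,\dots,K}m^{2d-1}\sum_J\psi(J),\qquad T=\sum_r w_r\Psi_r,\tag{4}$$

where $J$ runs through the partition of $B_r$ into intervals of length $4m$. The estimate is $\frac12\arg T$, with $\arg T\in(-\pi,\pi]$ and $\arg0=0$.

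The location estimator $\hat\theta$ uses $w_r=1/R$. The trend estimator $\hat g(t)$ uses the $R'\ge s$ blocks nearest to $t$. Its weights are those of the least squares polynomial of degree $s-1$ with design points $\tau_r$, evaluated at $t$. Its bandwidth is $4KR'/n$.

## 3 Asymptotic mean squared error

### 3.1 Location

**Theorem 1** *In Model L, uniformly in $n\ge1$ and $0<q\le1$,*

$$\inf_{\tilde\theta}\sup_{\theta,Q}E(\tilde\theta-\theta)^2\asymp n^{2d-1}+\min\Big(1,\frac hn\Big).$$

*For $h\le n/4$, this order is attained by $\hat\theta$.*

Thus the outliers add the error of about $n/h$ independent observations. The following heuristic, which is not used in the proofs, explains (3). The retained observations add a term of order $q^2|\lambda|^{-2d}$ to the otherwise flat spectrum of $Z_j$. The information about the phase of this term, per observation, should be of order

$$\int_0^\pi\min(1,q^4\lambda^{-4d})\,d\lambda\asymp 1/h.$$

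For $d<\frac14$, neighbouring observations already supply this order. For $d>\frac14$, it comes from wavelengths near $q^{-1/d}$.

### 3.2 Equivalence with the uncontaminated mean

Let $\bar y^0=\theta+n^{-1}\sum_jX_j$ be the mean of the uncontaminated series. Its variance is asymptotic to a constant times $n^{2d-1}$. Put $\varepsilon=\min(d,1-2d)$.

**Theorem 2** *In Model L, for $h\le n/4$,*

$$\sup_{\theta,Q}E(\hat\theta-\bar y^0)^2\lesssim \frac hn+n^{2d-1}\Big(\frac hn\Big)^{\varepsilon}.\tag{5}$$

*For a sequence $q=q_n$, estimators with $\sup_{\theta,Q}E(\tilde\theta-\bar y^0)^2=o(n^{2d-1})$ exist if and only if $h(q_n)=o(n^{2d})$.*

Inserting (3) in Theorems 1 and 2 gives

**Corollary 1** *In Model L, the following conditions are necessary and sufficient, uniformly in $(\theta,Q)$ and in mean square.*

| | Consistency | Equivalence with $\bar y^0$ |
|---|---|---|
| $d<\frac14$ | $qn^{1/4}\to\infty$ | $qn^{d/2}\to\infty$ |
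| $d=\frac14$ | $q(n\log n)^{1/4}\to\infty$ | $qn^{1/8}(\log n)^{1/4}\to\infty$ |
| $d>\frac14$ | $qn^{d}\to\infty$ | $qn^{2d^2}\to\infty$ |

### 3.3 Trend and optimal bandwidth

**Theorem 3** *In Model T, suppose that $h\le n$ if $d\le\frac14$, and that $h\le n^{3/5}$ if $d>\frac14$. Put*

$$b_{opt}=\max\Big\{n^{-(1-2d)/(2s+1-2d)},\ (h/n)^{1/(2s+1)}\Big\}.$$

*Then, uniformly in $n$, $q$ and $t\in[0,1]$,*

$$\inf_{\tilde g}\sup_{g,(Q_j)}E\{\tilde g(t)-g(t)\}^2\asymp b_{opt}^{2s}.$$

*If $b_{opt}\le1/(8s)$, this order is attained by $\hat g(t)$ with $R'=\max\{s,\lceil nb_{opt}/(4K)\rceil\}$. The lower bound holds for every $q$, with $b_{opt}$ replaced by $\min(1,b_{opt})$.*

The theorem includes the endpoint $t=1$, which is the point needed for forecasting. For local linear fits ($s=2$) and $d=0.3$, the rate for uncontaminated data is retained exactly when $q\gtrsim n^{-9/55}$.

## 4 Final remarks

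The results assume that the outliers are independent of each other and of $X_j$. For $d<\frac14$, the estimator $\hat\theta$ uses neither $d$ nor $q$. For $d\ge\frac14$ both enter (4), and they always enter $b_{opt}$. Data-driven choices are not studied here.

Two limitations of Theorem 3 should be noted. First, for $d>\frac14$ and $n^{3/5}<h\le n$ only the lower bound is proved. Second, that bound uses outlier distributions which change with time. Faster rates may be possible in submodels where $Q_j$ is constant or is tied to $g$.

## 5 Appendix

By (1), $\gamma$ is positive, strictly decreasing and convex on $[0,\infty)$. Consequently, for integers $k\ge0$ and $m\ge1$,

$$\gamma(k)-\gamma(k+1)\lesssim(1+k)^{2d-2},\qquad\gamma(2m)-\gamma(3m)\gtrsim m^{2d-1}.\tag{6}$$

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

### 5.1 Expansion of $T$

Put $\Lambda=\sum_{k=0}^K\gamma(k)^2$. The definitions give

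$$q^4\Lambda\asymp1/h,\qquad q^2K^{2d}\le1,\qquad K^{4d-1}\lesssim\Lambda,\qquad K\le h.\tag{7}$$

The statistic $\Psi_r$ is a quadratic form in $(Z_j)_{j\in B_r}$. Its matrix $D_0$ is real and symmetric, with zero diagonal and zero row sums. Summing over the scales $m>|j-k|/4$ gives $|D_0(j,k)|\lesssim\gamma(j-k)$. Let

$$\kappa=-\sum_{j,k}D_0(j,k)u(j-k).$$

An interval $J$ at scale $m$ contributes $2m^{2d-1}\sum_{j\in J_1,k\in J_2}\{u(k-j)-u(k-j+m)\}$ to $\kappa$. By convexity of $\gamma$ and (6), this is of order $m^{4d}$. Hence $\kappa\asymp K\Lambda$.

Let $\Pi$ be the orthogonal projection onto vectors that sum to zero on each block. Put $v(k)=e^{\gamma(k)}-1$, and let $\Gamma$ and $\Upsilon$ be the Toeplitz matrices of $\gamma$ and $v$.

**Lemma 1** $\|\Pi\Gamma\Pi\|+\|\Pi\Upsilon\Pi\|\lesssim K^{2d}$.

**Proof:** Take unit vectors with sum zero on two blocks whose numbers differ by $\ell$. For $\ell\le1$, their bilinear form is $O(K^{2d})$ by the row sum bound. For $\ell\ge2$, any constant may be subtracted from the entries. By (6), the entries oscillate by $O\{K(K\ell)^{2d-2}\}$, so the form is $O(K^{2d}\ell^{2d-2})$. This is summable in $\ell$. ∎

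**Lemma 2** *Assume Model L, or Model T with $h$ as in Theorem 3. Let the weights vanish outside $R'$ consecutive blocks and satisfy $|w_r|\lesssim1/R'$. Put $N=4KR'$. Then*

$$\frac{e\,T}{\kappa q^2}=\sum_rw_re^{2ig(\tau_r)}+2i\sum_j\pi_jX_j+\rho,\qquad E|\rho|^2\lesssim\frac hN+N^{2d-1}\Big(\frac KN\Big)^\varepsilon.$$

*The coefficients $\pi_j$ are nonrandom and vanish outside these blocks. They satisfy $|\pi_j|\lesssim1/N$ and $\sum_{j\in B_r}\pi_j=w_re^{2ig(\tau_r)}$.*

**Proof:** All vectors are restricted to the $N$ indices involved. Write $T/\kappa=Z'DZ$, where $D$ has diagonal blocks $w_rD_0/\kappa$ and the prime denotes transposition without conjugation. Then $D=\Pi D\Pi$ and

$$|D_{jk}|\lesssim\frac{\gamma(j-k)}{N\Lambda},\qquad\|D\|\lesssim\frac{K^{2d}}{N\Lambda},\qquad\|D\|_F^2\lesssim\frac1{N\Lambda}.\tag{8}$$

Define

$$F_j=e^{1/2+iX_j}-1,\quad \alpha_j=qe^{-1/2+ig(t_j)},\quad\mu_j=EZ_j,\quad\eta_j=Z_j-E(Z_j\mid X).$$

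Then $Z_j=\mu_j+\alpha_jF_j+\eta_j$. Given $X$, the $\eta_j$ are independent, centred and bounded. Also, $EF_jF_k=-u(j-k)$ and $EF_j\bar F_k=v(j-k)$. For $j\in B_r$, put

$$\zeta_j=\alpha_{j_r}F_j+\eta_j,\qquad\tilde\mu_j=\mu_j-\mu_{j_r},\qquad\xi_j=(\alpha_j-\alpha_{j_r})F_j.$$

Since $D$ annihilates vectors that are constant on blocks, $Z$ may be replaced by $\zeta+\tilde\mu+\xi$. By Lemma 1 and (7), the covariance matrix of $\Pi\zeta$ has bounded norm.

*Step 1: drift.* In Model L, $\tilde\mu=\xi=0$. In Model T, $|\tilde\mu_j|\lesssim K/n$ and $|\xi_j|\lesssim qK/n$. By (7) and (8),

$$q^{-4}|(\tilde\mu+\xi)'D(\tilde\mu+\xi)|^2\lesssim K^4h^2/n^4,$$

$$q^{-4}E|\tilde\mu'D\zeta|^2\lesssim q^{-4}\|D\|^2NK^2/n^2\lesssim(h/N)K^3/n^2,$$

$$q^{-4}E|\xi'D\zeta|^2\lesssim q^{-4}(Nq^2K^2/n^2)\|D\|_F^2\lesssim q^2K^2h/n^2.$$

The assumptions on $h$ imply $K^4h\le n^3$, $K^3\le n^2$ and $q^2K^2\le n$. (For $d>\frac14$, use $q^2K^2\le h^{3/2}$.) All three terms are therefore $O(h/N)$.

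*Step 2: terms containing $\eta$.* Condition on $X$. Since $D$ has zero diagonal, $E|\eta'D\eta|^2\lesssim\|D\|_F^2$. By Lemma 1, the cross term between $\eta$ and $\zeta-\eta$ has second moment $O(q^2K^{2d}\|D\|_F^2)$. After division by $q^4$, both are $O(h/N)$.

*Step 3: the Gaussian term.* The remaining part of $\zeta'D\zeta$ is $q^2e^{-1}G$, where $G=F'\tilde DF$ and $\tilde D$ is $D$ with block $r$ multiplied by $e^{2ig(\tau_r)}$. We have $EG=\sum_rw_re^{2ig(\tau_r)}$. By Gaussian integration by parts, the projection of $G$ on the linear span of the $X_j$ is

$$G_1=2i\sum_j\pi_jX_j,\qquad\pi_j=-\sum_k\tilde D_{jk}u(j-k).$$

These coefficients have the stated properties. It remains to bound $E|G-EG-G_1|^2=E|G|^2-|EG|^2-E|G_1|^2$.

We use the Mayer expansion (see Ruelle 1969). Consider four labelled vertices carrying the indices $j,k,j',k'$. Give the edges $jk$ and $j'k'$ the weight $-u$, and the four remaining *cross edges* the weight $v$, evaluated at the corresponding lags. The Gaussian characteristic function and inclusion–exclusion show that $E(F_jF_k\bar F_{j'}\bar F_{k'})$ is the sum, over graphs without isolated vertices, of the products of edge weights. Multiply by $\tilde D_{jk}\overline{\tilde D_{j'k'}}$ and sum over the indices. There are four types of graphs.

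(a) The graph without cross edges contributes $|EG|^2$.

(b) Graphs with one cross edge contain both $jk$ and $j'k'$. They contribute $4\sum\pi_j\bar\pi_{j'}v(j-j')$. Since $|v-\gamma|\lesssim\gamma^2$, this differs from $E|G_1|^2$ by $O(N^{-1}\sum_{k\le N}k^{4d-2})$. This is $O(N^{2d-1-\varepsilon})$, because

$$x^{-2d}\sum_{1\le k\le x}k^{4d-2}\lesssim x^{-\varepsilon}\qquad(x\ge1).\tag{9}$$

(c) The two perfect matchings formed by cross edges contribute at most $2\|\Pi\Upsilon\Pi\|^2\|D\|_F^2\lesssim K/N$ in modulus.

(d) Every other graph is connected and contains a spanning tree with at least two cross edges. Its weight is bounded by a constant times the product of $\gamma$ over that tree.

To sum the graphs in (d), suppose first that the numbers of the blocks containing $\{j,k\}$ and $\{j',k'\}$ differ by $\ell\ge2$. The tree product is then $O[(K\ell)^{4d-2}\{\gamma(j-k)+\gamma(j'-k')\}]$. By (7)–(9), these terms sum to at most a constant times

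$$\frac NK\,\frac{K\Lambda\cdot K^{1+2d}}{(N\Lambda)^2}\sum_{\ell\le N/K}(K\ell)^{4d-2}\lesssim N^{2d-1}(K/N)^\varepsilon.$$

For $\ell\le1$, let $\Gamma_*$ be the restriction of $\Gamma$ to $8K$ consecutive indices. Its norm is $O(K^{2d})$, and its rows have squared length $O(\Lambda)$. The tree either contains a matching of cross edges or is a star. Including the two factors $\gamma$ from (8), the sums in these two cases are bounded by

$$\operatorname{tr}\Gamma_*^4\lesssim K^{1+4d}\Lambda\qquad\text{and}\qquad\sum_j(\Gamma_*^2)_{jj}(\Gamma_*^3)_{jj}\lesssim K^{1+2d}\Lambda^2.$$

Multiplication by $(N/K)(N\Lambda)^{-2}$ gives $O(K/N)$. ∎

### 5.2 Upper bounds

Let $|\theta|\le1$, $z\in\mathbb C$ and $\Delta=ze^{-2i\theta}-1$. Treating $|\Delta|\le\frac12$ and $|\Delta|>\frac12$ separately gives

$$|\arg z-2\theta|\lesssim|\Delta|,\qquad|\arg z-2\theta-\operatorname{Im}\Delta|\lesssim\min(|\Delta|,|\Delta|^2).\tag{10}$$

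**Theorems 1 and 2.** For $h>n/4$, the zero estimator gives the upper bound in Theorem 1. Let $h\le n/4$, and apply Lemma 2 with $R'=R$, so that $N\asymp n$. The variable $Y=e^{-2i\theta}\sum\pi_jX_j$ is real and Gaussian, with variance $O(n^{2d-1})$. By (10),

$$|\hat\theta-\theta-Y|\lesssim|\rho|+Y^2.$$

The coefficients of $Y$ have the same block sums as those of $N^{-1}\sum_{j\le N}X_j$. By Lemma 1, the difference of these two variables has variance $O(K^{2d}/n)$. Including the last $n-N<4K$ observations changes the mean by a term with variance $O(K^2/n^2)$. Finally, $EY^4\lesssim n^{4d-2}\le n^{2d-1}(h/n)^\varepsilon$.

This proves (5). The upper bound in Theorem 1 and the sufficiency in Theorem 2 follow.

**Theorem 3.** Write $b=b_{opt}$. For $b>1/(8s)$, the zero estimator suffices. Otherwise $nb\ge h\ge K$, so that $R'\le R$ and $N\asymp nb$.

The local polynomial weights on an equally spaced design are $O(1/R')$ and reproduce polynomials of degree $s-1$ (see Tsybakov 2009, Section 1.6). Taylor expansion of $e^{2ig}$ gives $\sum w_re^{2ig(\tau_r)}=e^{2ig(t)}+O(b^s)$. By Lemma 2 and (10),

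$$E\{\hat g(t)-g(t)\}^2\lesssim b^{2s}+(nb)^{2d-1}+h/(nb)\lesssim b^{2s}.\qquad∎$$

### 5.3 An information bound

The idea is to reveal a coarse component of $X$ that makes blocks of length about $h$ independent. We then show that each block contains only a bounded amount of information.

Two published inequalities are needed. The first holds for every conditional expectation $E_0$ (Ricard and Xu 2016, Theorem 1):

$$\|f\|_4^2\le\|E_0f\|_4^2+3\|f-E_0f\|_4^2.\tag{11}$$

For the second, let $E_j$ integrate out coordinate $j$ of a product probability space, and let $\mathcal T=\prod_j(\frac16\mathrm{Id}+\frac56E_j)$. For positive $f$,

$$E(\mathcal Tf)^{-2}\le(Ef^{1/2})^{-4}.\tag{12}$$

This is Corollary 1.11 of Mossel, Oleszkiewicz and Sen (2013), with exponents $-2$ and $\frac12$. It is stated there for finite spaces. It extends to integrable $f$ bounded away from zero by conditioning on finite product partitions and passing to the limit.

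**Decomposition of $X$.** Let $\mathcal C$ be a discrete set of cut points, unbounded in both directions. Condition the Ornstein–Uhlenbeck process with covariance $e^{-\lambda|t|}$ on its values at $\mathcal C$. The conditional covariance is zero for points separated by a cut. For consecutive cuts $a<j\le k<a'$, it equals

$$e^{-\lambda(k-j)}\,\frac{(1-e^{-2\lambda(j-a)})(1-e^{-2\lambda(a'-k)})}{1-e^{-2\lambda(a'-a)}}.$$

Let $\Gamma^{\mathcal C}$ be the integral of this matrix with respect to $\nu$. For $\mathcal C\subset\mathcal C'$, the matrices $\Gamma-\Gamma^{\mathcal C}$, $\Gamma^{\mathcal C}-\Gamma^{\mathcal C'}$ and $\Gamma^{\mathcal C'}$ are positive semidefinite. Entrywise, $0\le\Gamma^{\mathcal C}\le\Gamma$. If $j$ has distance at least $\frac12$ from $\mathcal C$, then

$$1-\Gamma^{\mathcal C}_{jj}\le\gamma\{2(j-a)\}+\gamma\{2(a'-j)\},\qquad\Gamma^{\mathcal C}_{jj}\ge c_*:=\int(1-e^{-\lambda})^2\nu(d\lambda)>0.\tag{13}$$

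Take $H=\lfloor c_0h\rfloor$ and $\mathcal C=\frac12+H\mathbb Z$, where $c_0\in(0,1)$ is a small constant chosen below. Write $X=U+(X-U)$, with independent Gaussian terms having covariances $\Gamma-\Gamma^{\mathcal C}$ and $\Gamma^{\mathcal C}$. In this section, a block is the set of indices between two consecutive cuts. Given $U$, different blocks of observations are independent.

**The outlier distributions.** Let $\varphi$ be the standard normal density, and let $M$ be the probability density proportional to $(1+y^2)^{-2/3}$. Choose $q_0>0$ such that, for $q\le q_0$ and $|\theta|\le1$, we have $c_0h\ge2$ and $6q\varphi(\cdot-\theta)\le M/2$.

For $\vartheta\in[-1,1]^n$, let $P_\vartheta$ be the law of $(U,y)$ when $g(t_j)=\vartheta_j$ and $Q_j$ has density

$$\{M-q\varphi(\cdot-\vartheta_j)\}/(1-q).\tag{14}$$

Each $y_j$ then has marginal density $M$.

**Lemma 3** *If $c_0$ is small enough and $q\le q_0$, the Kullback–Leibler divergence satisfies*

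$$KL(P_\vartheta,P_0)\lesssim\sum_B\max_{j\in B}\vartheta_j^2,$$

*where the sum is over the blocks.*

**Proof:** The law of $U$ does not depend on $\vartheta$. It therefore suffices to bound the expected conditional divergence of one block $B$ by a constant times $\delta^2$, where $\delta=\max_B|\vartheta_j|$. Norms refer to the product of the law of $U$ and $M^{\otimes B}$.

Let $a,a'$ be the cuts enclosing $B$. Define a symmetric matrix $A$ on $B$ by

$$A_{jk}=\gamma(j-k)\quad(j\ne k),\qquad A_{jj}=\gamma\{2(j-a)\}+\gamma\{2(a'-j)\}.$$

*Step 1: expansion of the likelihood.* Given $X$ and $U$, the observation $y_j$ has law $M+q\{\delta_{\vartheta_j+X_j}-\varphi(\cdot-\vartheta_j)\}$, where $\delta_x$ denotes a point mass. Expand the product of these measures over subsets $S\subset B$.

To evaluate the term indexed by $S$, add cuts at the midpoints between consecutive elements of $S$. Then $X$ can be represented as the sum of a Gaussian vector $V$, which includes $U$ as an independent summand, and an independent remainder. The coordinates of the remainder in $S$ are independent. Put $\sigma_j^2=\operatorname{var}(V_j)$, so that $\sigma_j^2\le1-c_*$.

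The conditional density of the block given $U$, relative to $M^{\otimes B}$, is thus

$$L_\vartheta=\sum_{S\subset B}q^{|S|}L_{\vartheta,S},\qquad L_{\vartheta,S}(y)=E\Big[\prod_{j\in S}f(y_j;\vartheta_j,V_j,\sigma_j)\,\Big|\,U\Big].$$

Here the expectation is over $V$, and

$$f(y;\theta,z,\sigma)=\{\varphi_{1-\sigma^2}(y-\theta-z)-\varphi(y-\theta)\}/M(y),$$

where $\varphi_{1-\sigma^2}$ is the centred normal density with variance $1-\sigma^2$. Each factor has mean zero under $M$.

*Step 2: a single term.* For $|\theta|\le1$ and $\sigma^2\le1-c_*$,

$$\|f\|_{L^4(M)}+\|\partial_\theta f\|_{L^4(M)}\lesssim|z|+\sigma^2.\tag{15}$$

For $|z|\le1$, this follows from the mean value theorem. For $|z|>1$, it follows from $M(y)^{-3}\asymp(1+y^2)^2$.

The covariances of $(V_j)_{j\in S}$ are nonnegative. By (13), their row sums are at most $r_j=2\sum_{k\in S}A_{jk}$.

For a nonnegative symmetric matrix, the sum over all pairings of the products of paired entries is at most the product of the square roots of the row sums. This follows by induction, on expanding along the row with the smallest sum. Wick's formula therefore gives $E\prod_{j\in S'}V_j^4\le\prod_{j\in S'}(4r_j)^2$ for every $S'\subset S$. Since $\sigma_j^2\le r_j^{1/2}$, Minkowski's inequality yields

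$$\Big\|\prod_{j\in S}(|V_j|+\sigma_j^2)\Big\|_4\le\prod_{j\in S}3r_j^{1/2}.$$

Combine this with (15) and Jensen's inequality. For the second bound below, also differentiate along the segment from $0$ to $\vartheta$. We obtain

$$\|L_{0,S}\|_4^2\le\prod_{j\in S}Cr_j,\qquad\|L_{\vartheta,S}-L_{0,S}\|_4^2\le\delta^2|S|^2\prod_{j\in S}Cr_j.$$

Let $\tilde L$ be $L_0$ with $q$ replaced by $6q$ in the expansion, the decomposition of $X$ being unchanged. Applying (11) once for each coordinate $y_j$ gives

$$\|\tilde L\|_4^2\le\Xi,\qquad\|L_\vartheta-L_0\|_4^2\le\delta^2\,\Xi,\qquad\Xi=\sum_{S\subset B}x^{|S|}\prod_{j\in S}\sum_{k\in S}A_{jk}.\tag{16}$$

Here $x=C_1q^2$, and $C_1$ does not depend on $c_0$.

*Step 3: $\Xi$ is bounded.* The trace of $A$ and its largest row sum $a_*$ are $O(H^{2d})$, and $q^2H^{2d}\le c_0^{2d}$. Choose $c_0$ so that $exa_*\le\frac12$. By (3),

$$x^2\operatorname{tr}A^2\lesssim q^4H\sum_{k\le H}\gamma(k)^2\lesssim1.$$

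Expanding the product expresses $\Xi$ as a sum over subsets $S$ and maps $p:S\to S$, with weight $\prod_{j\in S}xA_{j,p(j)}$. The graph of such a map consists of disjoint cycles with rooted trees attached.

The total weight of all trees rooted at a given vertex is at most $e$. Indeed, if this holds for trees of a given maximal height, the bound for the next height is $\prod_j(1+exA_{jk})\le\exp(exa_*)\le e$. Dropping the disjointness restrictions gives

$$\Xi\le\exp\Big\{\sum_{\ell\ge1}\frac{\operatorname{tr}(exA)^\ell}{\ell}\Big\}\le\exp\{ex\operatorname{tr}A+(ex)^2\operatorname{tr}A^2\}\lesssim1.$$

The second inequality uses $\|exA\|\le\frac12$.

*Step 4: the denominator.* Given $U$, the function $\tilde L$ is a probability density bounded below by $2^{-H}$, and $L_0=\mathcal T\tilde L$. Write $E_M$ for integration with respect to $M^{\otimes B}$. Hölder's inequality gives $1\le(E_M\tilde L^{1/2})^2E_M\tilde L^2$. Hence, by (12),

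$$E_ML_0^{-2}\le(E_M\tilde L^2)^2\le E_M\tilde L^4.$$

Averaging over $U$ gives $\|L_0^{-1}\|_2\le\Xi$. The Kullback–Leibler divergence is at most the $\chi^2$ divergence. By (16), the expected divergence of the block is therefore at most

$$\|(L_\vartheta-L_0)^2/L_0\|_1\le\|L_\vartheta-L_0\|_4^2\,\|L_0^{-1}\|_2\le\delta^2\,\Xi^2\lesssim\delta^2.\qquad∎$$

### 5.4 Lower bounds

We use the two-point bound (Tsybakov 2009, Theorem 2.2). If two laws have divergence at most one and their target values differ by $\delta$, then every estimator has maximal mean squared error at least a constant times $\delta^2$.

**The long-memory term.** Let $N\ge1$. Suppose that $\vartheta$ has $O(N)$ nonzero entries, with $|\vartheta_j|\lesssim\delta$ and $|\vartheta_j-\vartheta_{j-1}|\lesssim\delta/N$. Then

$$\vartheta'\Gamma^{-1}\vartheta\lesssim\delta^2N^{1-2d}.\tag{17}$$

To see this, we may assume that $N$ exceeds a large constant. For $\Gamma_\lambda=(e^{-\lambda|j-k|})$ and $1/N<\lambda\le2/N$,

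$$\vartheta'\Gamma_\lambda^{-1}\vartheta=\vartheta_1^2+\sum_{j\ge2}\frac{(\vartheta_j-e^{-\lambda}\vartheta_{j-1})^2}{1-e^{-2\lambda}}\lesssim\delta^2.$$

Thus $\vartheta\vartheta'\le C\delta^2\Gamma_\lambda$ in the semidefinite order. Karamata's Tauberian theorem (Feller 1971, XIII.5) gives $\nu(1/N,2/N]\asymp N^{2d-1}$. Integration over $\lambda$ proves (17).

If the same $Q$ is used under both hypotheses, contamination cannot increase the divergence. The divergence is then at most half the left side of (17).

**Theorem 1.** Compare $\theta=0$ with $\theta=\delta$. By (17) with $N=n$, we may take $\delta\asymp n^{d-1/2}$.

For $q\le q_0$, use instead the outlier laws (14). Lemma 3 bounds the divergence by $C\delta^2(1+n/h)$, so we may take $\delta^2\asymp\min(1,h/n)$. This bound holds even for estimators that know $U$. For $q>q_0$, $h$ is bounded and the first bound suffices. ∎

**Necessity in Theorem 2.** Suppose that $h\ge cn^{2d}$ along a subsequence, for some $c>0$. Then eventually $q\le q_0$. Write $\bar U$ and $\bar X$ for the sample means, and apply the preceding bound to the estimator $\tilde\theta-\bar U$. Its error is

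$$(\tilde\theta-\bar y^0)+(\bar X-\bar U).$$

The matrix $\Gamma^{\mathcal C}$ is block diagonal and is bounded entrywise by $\Gamma$. Hence

$$\operatorname{var}(\bar X-\bar U)\lesssim\min(h,n)^{2d}/n=o\{\min(1,h/n)\}.$$

It follows that $\sup E(\tilde\theta-\bar y^0)^2\gtrsim\min(1,h/n)\ge\min(1,c)\,n^{2d-1}$ for large $n$ in the subsequence. ∎

**Theorem 3.** Let $\chi$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$. Compare $g=0$ with $g=\delta\chi\{(\cdot-t)/b\}$, where $b\le1$ and $\delta=cb^s$. For a small constant $c$, both trends belong to Model T.

By (17) with $N=nb$, the divergence is at most one for $b=n^{-(1-2d)/(2s+1-2d)}$ and small $c$.

For $q\le q_0$, use the outlier laws (14). They belong to Model T, because $q/(1-q)\le1$ and $|g'|\le1$. Lemma 3 bounds the divergence by $C\delta^2(1+nb/h)$. This is at most one for $b=\min\{1,(h/n)^{1/(2s+1)}\}$ and small $c$. For $q>q_0$, the first choice of $b$ already gives the required order. ∎

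## 6 References

Abraham, K., Gassiat, E. and Naulet, Z. (2023). Frontiers to the learning of nonparametric hidden Markov models. arXiv:2306.16293.

Adenstedt, R.K. (1974). On large-sample estimation for the mean of a stationary random sequence. *Ann. Statist.* **2**, 1095–1107.

Beran, J. (1991). M estimators of location for Gaussian and related processes with slowly decaying serial correlations. *J. Amer. Statist. Assoc.* **86**, 704–708.

Beran, J., Feng, Y., Ghosh, S. and Sibbertsen, P. (2002). On robust local polynomial estimation with long-memory errors. *Int. J. Forecasting* **18**, 227–241.

Cai, T.T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* **38**, 100–145.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* **46**, 1932–1960.

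Diakonikolas, I., Iakovidis, G., Kane, D.M. and Liu, S. (2026). Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, New York.

Gassiat, E., Cleynen, A. and Robin, S. (2016). Inference in finite state space non parametric hidden Markov models and applications. *Stat. Comput.* **26**, 61–71.

Granger, C.W.J. (1980). Long memory relationships and the aggregation of dynamic models. *J. Econometrics* **14**, 227–238.

Hall, P. and Hart, J.D. (1990). Nonparametric regression with long-range dependence. *Stochastic Process. Appl.* **36**, 339–351.

Huber, P.J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35**, 73–101.

Martin, R.D. and Yohai, V.J. (1986). Influence functionals for time series. *Ann. Statist.* **14**, 781–818.

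Mossel, E., Oleszkiewicz, K. and Sen, A. (2013). On reverse hypercontractivity. *Geom. Funct. Anal.* **23**, 1062–1097.

Ricard, É. and Xu, Q. (2016). A noncommutative martingale convexity inequality. *Ann. Probab.* **44**, 867–882.

Ruelle, D. (1969). *Statistical Mechanics: Rigorous Results.* Benjamin, New York.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.
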